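# Equivalence up to Closure of Linear Causal Models With Latent Mediators Is ∀∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of deciding whether two acyclic graphs with arbitrarily structured latent variables define the same linear structural equation model, up to Euclidean closure of their sets of observed covariance matrices. The problem is complete for $\forall\exists\mathbb R$, a class containing $\Pi_2^{\mathrm P}$ and hence both NP and coNP. It remains complete when a graph is compared with its own canonicalization, neither model has any equality constraint, and only four latent nodes have parents. Unless $\mathrm{NP}=\mathrm{coNP}$, this equivalence therefore cannot be characterized by efficiently checkable separation statements or by short sequences of efficiently checkable graph transformations. For the equality constraints alone, we prove that nesting of two models is NP-hard and that equivalence is at least as hard as graph isomorphism.

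## 1 Introduction

Before a causal graph is learned or tested, one has to know which other graphs explain the same data. For directed acyclic graphs without latent variables, this question has two classical answers. Two graphs are equivalent exactly when they satisfy the same separation statements (Verma and Pearl, 1990), and exactly when a short sequence of covered edge reversals turns one into the other (Chickering, 1995). An efficient criterion also exists for the conditional independence models of ancestral graphs (Ali et al., 2009). Linear models with latent variables impose further constraints, such as the rank constraints given by trek separation (Sullivant et al., 2010), and they also impose inequalities.

A common simplification is to pass from a graph $G$ to its *canonicalization* $G_{\mathrm{can}}$, in which no latent node has a parent (Hoyer et al., 2008). Sturma and Drton (2025) showed that this step can enlarge the covariance model and can change which effects are identifiable. Their work raises two questions. When does canonicalization leave the model unchanged? And is there another efficiently computable normal form that represents the model correctly?

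A change of dimension can be detected from ranks of Jacobian matrices. However, canonicalization can also change a model without changing its dimension. We call a latent node a *mediator* if it has a parent.

**Example 1.1.** Take observed nodes $S=\{s_1,\dots,s_4\}$ and $T=\{t_1,\dots,t_4\}$, the edges $s_i\to t_i$, and two mediators, each with parents $S$ and children $T$. Add a complete acyclic graph on $S$ and four latent source nodes with children $T$. By Lemma 2.3 below, a positive definite matrix $\Sigma$ is in the model if and only if $\Sigma_{S,S}^{-1}\Sigma_{S,T}$ agrees off the diagonal with a real matrix of rank at most two. This completion problem is generically solvable over $\mathbb C$, but it has no real solution on a nonempty open set (Bernstein et al., 2020). The model thus has no equality constraint, and yet data can refute it. The model of the canonicalization contains all positive definite matrices.

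We call two graphs *equivalent* if their models have the same Euclidean closure. Our main result is that deciding equivalence of acyclic graphs is $\forall\exists\mathbb R$-complete, already for the pair $(G,G_{\mathrm{can}})$ and with four mediators. Under standard complexity assumptions, the first question therefore has no efficiently checkable answer, and the second has a negative one. The same proof shows that it is $\forall\exists\mathbb R$-complete to decide whether a model is dense in the positive definite cone. We then show that hardness does not disappear when inequalities are ignored.

The main obstacle is that a graph can neither fix the value of a coefficient nor force two coefficients to agree. Moreover, a reduction cannot choose the covariance matrix, because equivalence concerns all matrices at once. In our construction, three mediators carry out arithmetic. The covariance matrix supplies both the inputs and an error in every equation. A fourth mediator divides all errors by a common free parameter $\mu$, so that they can be made negligible. To prevent $\mu$ from being used to amplify errors, we run two copies of the computation. For suitable covariance matrices, the errors in the two copies are divided by $\mu$ and by $\mu+1$, and these numbers cannot both be small.

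Closest to our question are positive results for restricted classes. Ghassami et al. (2020) characterize equivalence of directed graphs without latent variables by transformations. Van Ommen (2024) gives efficient randomized tests for algebraic equivalence of bow-free acyclic path diagrams. Equivalence at the level of equality constraints also underlies the structure learning guarantees of Ng et al. (2024) and Asiaee et al. (2026). Dörfler et al. (2024) prove real-algebraic hardness for a different problem, the identification of parameters from a given covariance matrix.

Encoding arithmetic by inner products goes back to von Staudt and Mnëv (1988). Hardness of low-rank completion of a *given* matrix is due to Peeters (1996), and Bläser et al. (2018) treat a version with closure. Bürgisser and Cucker (2009) study density of images for general semialgebraic maps. We do not know of an earlier completeness result for equivalence of linear models with latent variables.

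Section 2 defines the models and the notions of equivalence. Section 3 states the results, and Section 4 develops the construction with four mediators. The main theorem is proved in Appendix A and the results on equality constraints in Appendix B.

## 2 Preliminaries

### 2.1 Models and Equivalence

Let $G=(\mathcal O\sqcup\mathcal L,D)$ be a directed graph with observed nodes $\mathcal O$ and latent nodes $\mathcal L$. All directed graphs in this paper are acyclic. The associated equations are $X=\Lambda^\top X+\varepsilon$, where the real matrix $\Lambda$ is supported on $D$ and the covariance matrix $\Phi$ of $\varepsilon$ is diagonal and positive definite. The *covariance model* $\mathcal M(G)$ is the set of all matrices

$$
\Sigma=\big[(I-\Lambda)^{-\top}\Phi(I-\Lambda)^{-1}\big]_{\mathcal O,\mathcal O}.
$$

We write $\overline{\mathcal M}(G)$ for its Euclidean closure in the cone $PD$ of positive definite matrices, and $\mathcal V(G)$ for its complex Zariski closure. The latter records the polynomial equality constraints of the model.

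**Definition 2.1.** Let $G$ and $G'$ have the same observed nodes.

- (a) They are *equivalent* if $\overline{\mathcal M}(G)=\overline{\mathcal M}(G')$.
- (b) They are *algebraically equivalent* if $\mathcal V(G)=\mathcal V(G')$.
- (c) The graph $G$ is *saturated* if $\overline{\mathcal M}(G)=PD$.

Taking closures is natural for Gaussian data: at any fixed sample size, a test of level $\alpha$ on $\mathcal M(G)$ also has level $\alpha$ on $\overline{\mathcal M}(G)$.

The canonicalization $G_{\mathrm{can}}$ has the same nodes as $G$. It contains $v\to w$ if and only if $w$ is observed and $G$ has a nontrivial directed path from $v$ to $w$ whose interior nodes are all latent.

### 2.2 Complexity

The class $\forall\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding a sentence $\forall x\in\mathbb R^k\,\exists y\in\mathbb R^m:\varphi(x,y)$. Here $\varphi$ is a Boolean combination of polynomial equations and inequalities with integer coefficients. The class contains $\Pi_2^{\mathrm P}$. We use the following known result.

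**Theorem 2.2** (Schaefer and Štefankovič, 2024). *There is a constant $d$ such that it is $\forall\exists\mathbb R$-complete to decide, for an integer polynomial $q$ of degree at most $d$, whether*

$$
\forall x\in[0,1]^k\ \ \exists y\in[0,1]^m:\ q(x,y)=0. \tag{2.1}
$$

### 2.3 Networks

A *network* $N$ is an acyclic graph on nodes $S\sqcup H\sqcup T$ with no edges into $S$ and no edges out of $T$. For $\mathbb F\in\{\mathbb R,\mathbb C\}$, let $\mathcal B_{\mathbb F}(N)$ be the set of path matrices $[(I-\Lambda)^{-1}]_{S,T}$ obtained from edge weights in $\mathbb F$.

We turn $N$ into a graph $G(N)$ with observed nodes $S\cup T$. To do so, we add a complete acyclic graph on $S$ and $|T|$ latent source nodes, each with children $T$.

**Lemma 2.3.** *We have $\mathcal M(G(N))=\{\Sigma\in PD:\Sigma_{S,S}^{-1}\Sigma_{S,T}\in\mathcal B_{\mathbb R}(N)\}$.*

*Proof.* The structural equations give $X_T=B^\top X_S+\eta$, where $B$ is the path matrix of $N$ and $\eta$ is uncorrelated with $X_S$. Hence $\Sigma_{S,T}=\Sigma_{S,S}B$.

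Conversely, let $\Sigma$ be in the set on the right, and choose weights on $N$ that give $B=\Sigma_{S,S}^{-1}\Sigma_{S,T}$. The complete graph on $S$ realizes $\Sigma_{S,S}$. It remains to give $\eta$ the positive definite covariance matrix $R=\Sigma_{T,T}-B^\top\Sigma_{S,S}B$. Choose the noise variances on $H\cup T$ so small that their contribution $R_0$ leaves $R-R_0$ positive definite. The added source nodes then realize $R-R_0$. ∎

The map $\Sigma\mapsto(\Sigma_{S,S},B,R)$ is a homeomorphism from $PD$ onto the product of two positive definite cones and $\mathbb R^{S\times T}$. Over $\mathbb C$, it is an isomorphism between the open sets on which $\Sigma_{S,S}$ is invertible. This gives three facts.

- **(F1)** The graph $G(N)$ is saturated if and only if $\mathcal B_{\mathbb R}(N)$ is dense in $\mathbb R^{S\times T}$.
- **(F2)** For networks with the same $S$ and $T$, we have $\mathcal V(G(N))\subseteq\mathcal V(G(N'))$ if and only if $\mathcal B_{\mathbb C}(N)$ lies in the closure of $\mathcal B_{\mathbb C}(N')$. The latter set is constructible, so its Euclidean and Zariski closures agree.
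- **(F3)** If $N$ has a path from every node of $S$ to every node of $T$, then $\mathcal M(G(N)_{\mathrm{can}})=PD$. Indeed, the canonicalization arises from a network containing all edges from $S$ to $T$.

## 3 Hardness of Model Equivalence

The following theorem is our main result. We prove it in Appendix A.

**Theorem 3.1.** *For acyclic graphs with latent nodes, each of the following problems is $\forall\exists\mathbb R$-complete:*

- *(a) deciding whether two graphs are equivalent;*
- *(b) deciding whether $G$ is equivalent to $G_{\mathrm{can}}$;*
- *(c) deciding whether $G$ is saturated.*

*Problems (b) and (c) remain hard for graphs with four mediators whose model has nonempty interior in $PD$.*

The hard instances have the form $G(N)$. They are confounding-free in the sense of Sturma and Drton (2025), so all their semi-direct effects are identified by regression.

**Corollary 3.2.** *Suppose that $\mathrm{NP}\ne\mathrm{coNP}$. Then none of the following exists for acyclic graphs with latent nodes:*

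- *(i) a family of statements, each of polynomial length and checkable in polynomial time, such that two graphs are equivalent exactly when they satisfy the same statements;*
- *(ii) a family of transformations, checkable in polynomial time, such that two graphs are equivalent exactly when a sequence of transformations of polynomial total size connects them;*
- *(iii) a normal form, computable in polynomial time, that two graphs share exactly when they are equivalent.*

*Proof.* In case (i) equivalence is in coNP, in case (ii) it is in NP, and in case (iii) it is in P. By Theorem 3.1, it is hard for both NP and coNP. ∎

Since Theorem 3.1 rests on inequalities, one might hope to avoid the difficulty by comparing equality constraints only. The next theorem, proved in Appendix B, limits this approach.

**Theorem 3.3.** *Let $G$ and $G'$ range over acyclic graphs with the same observed nodes.*

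- *(a) Deciding whether $\mathcal V(G)\subseteq\mathcal V(G')$ is NP-hard, even if $G$ has one mediator and $G'$ has four.*
- *(b) From two simple undirected graphs $\Gamma,\Gamma'$ one can construct $G,G'$ in polynomial time such that $\mathcal M(G)=\mathcal M(G')$ if $\Gamma\cong\Gamma'$, and $\mathcal V(G)\neq\mathcal V(G')$ otherwise. Hence algebraic equivalence and exact equality of models are at least as hard as graph isomorphism.*

In part (b) the number of mediators is unbounded, but every directed path contains at most two latent nodes.

## 4 Arithmetic With Four Mediators

### 4.1 Typed Systems

**Definition 4.1.** A *typed system* $\mathcal E$ has finitely many variables, each with a *side* (left or right) and a *color* in $\{1,2,3\}$. It consists of equations

$$
\sum_{h\in J}a_hb_h=1,\qquad \emptyset\ne J\subseteq\{1,2,3\}. \tag{4.1}
$$

Here $a_h$ is the constant $1$ or a left variable of color $h$, and $b_h$ is the constant $1$ or a right variable of color $h$. Every variable occurs in some equation. Some left variables of color 1, possibly none, are designated as *inputs*.

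Given a vector $\gamma$ with one nonzero entry for each summand of each equation, the system $\mathcal E_\gamma$ is obtained by multiplying each summand by its entry. In a *solution*, all variables are required to be nonzero.

An equation is a *definition* of a new variable $z$ if one summand is $z\cdot1$ or $1\cdot z$ and the other summands involve only earlier variables. A sequence of definitions expresses each new variable as a polynomial in the initial variables, with coefficients that are Laurent polynomials in $\gamma$. We call this polynomial at $\gamma=\mathbf 1$ the *nominal value* of the variable.

A variable $a$ can be *copied* to a variable $a'$ of any side and color. Choose a new variable $w$ whose color differs from those of $a$ and $a'$, and use the definitions

$$
w+a=1,\qquad a'+w=1.
$$

The nominal values are $1-a$ and $a$. For every $\gamma$, the copy $a'$ is an affine function of $a$.

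**Lemma 4.2.** *Let $F$ be a nonzero integer polynomial of bounded degree in typed variables, without constant term. One can construct in polynomial time a sequence of definitions in which no nominal value is the zero polynomial, and whose last variable $f$ has color 2 and nominal value $F$.*

*Proof.* To multiply $a$ and $b$, copy them to a left and a right variable of color 1. Then define $w$ of color 2 by $w+a'b'=1$, and $g$ of color 1 by $g+w=1$. To add them, copy them to colors 1 and 2, define $w$ of color 3 by $w+a'+b'=1$, and define $g$ as before. The constant $-1$ is defined by $g+1\cdot1+1\cdot1=1$.

Compute each monomial of $F$ by multiplication. Obtain its coefficient by doubling and adding, followed by multiplication with $-1$ if needed. Sum the terms and copy the result to color 2. Every intermediate result $g$ is nonconstant or equal to $-1$. All nominal values have the form $g$ or $1-g$, so none vanishes identically. ∎

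### 4.2 From Equations to Inner Products

We associate *rows* and *columns* with a typed system, each with a *support* in $\{1,2,3\}$:

- Each left variable of color $h$ gives a row, and each right variable of color $h$ gives a column, with support $\{h\}$.
- Each color $h$ has a *unit row* and a *unit column* with support $\{h\}$. They represent the constant $1$.
- Each equation $e$ of the form (4.1) gives a row and a column, both called $e$, with support $J$.

Let $\Pi$ be the set of the following row–column pairs: the unit pair of each color and, for each equation $e$, the pair $(e,e)$ and the pairs $(a_h,e)$ and $(e,b_h)$ with $h\in J$. Write $s_0$ for the unit row of color 1 and $s_1,\dots,s_r$ for the rows of the inputs.

For $\rho\in(\mathbb F\setminus\{0\})^\Pi$, let $\rho_h$ be the entry at the unit pair of color $h$, and put

$$
\gamma(\rho)_{e,h}=\frac{\rho_{a_h,e}\,\rho_{e,b_h}}{\rho_h\,\rho_{e,e}}. \tag{4.2}
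$$

Note that $\gamma(\rho)\to\mathbf 1$ as $\rho\to\mathbf 1$.

**Lemma 4.3.** *For $x\in(\mathbb F\setminus\{0\})^r$, the system $\mathcal E_{\gamma(\rho)}$ has a solution with inputs $x$ if and only if there are vectors $p_s,q_t\in\mathbb F^3$, vanishing outside the respective supports, such that*

$$
p_s^\top q_t=\rho_{st}\ \text{ for all }(s,t)\in\Pi,\qquad p_{s_0}=x_ip_{s_i}\ \text{ for } i=1,\dots,r.
$$

*Proof.* Suppose the vectors are given. Every row or column of a variable or a unit belongs to a pair in $\Pi$, so its single coordinate is nonzero. We may rescale coordinate $h$ of all $p_s$, and inversely that of all $q_t$, so that each unit row has coordinate $1$. The unit column of color $h$ then has coordinate $\rho_h$.

Give a left variable the value $a$ if its coordinate is $1/a$. Give a right variable of color $h$ the value $b$ if its coordinate is $\rho_h/b$. The units get value $1$ and the inputs get value $x$. For an equation $e$, the pairs $(a_h,e)$ and $(e,b_h)$ yield

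$$
(q_e)_h=\rho_{a_h,e}\,a_h,\qquad (p_e)_h=\rho_{e,b_h}\,b_h/\rho_h.
$$

Thus $p_e^\top q_e=\rho_{e,e}$ is precisely equation $e$ of $\mathcal E_{\gamma(\rho)}$. Conversely, the same formulas construct the vectors from a solution. ∎

### 4.3 From Inner Products to Networks

We now define a network $N(\mathcal E)$. Take two copies of the rows, columns and pairs above, indexed by $j=1,2$, and add the index $0$ to every support. Add a row $s_*$ and a column $t_*$ with support $\{0\}$, and two columns $t^1,t^2$ with support $\{1\}$. Let $S$ be the set of all rows and $T$ the set of all columns. We *mark* the following pairs:

1. the pairs in $\Pi^1$ and $\Pi^2$;
2. the pairs $(s,t_*)$ and $(s_*,t)$, for all rows $s$ and columns $t$ of the two copies;
3. the pairs $(s_i^j,t^j)$, for $i=0,\dots,r$ and $j=1,2$.

The network has four mediators $m_0,\dots,m_3$. It contains $s\to m_h$ if $h$ is in the support of $s$, and $m_h\to t$ if $h$ is in the support of $t$. It also contains $s\to t$ for every unmarked pair. The two supports of a marked pair always intersect, so (F3) applies to $N(\mathcal E)$.

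Call $B\in\mathbb F^{S\times T}$ *regular* if its entries at marked pairs of the second and third kind are nonzero. For regular $B$, define

$$
\delta_{st}(B)=\frac{B_{st}}{B_{st_*}B_{s_*t}}\quad\text{for }(s,t)\in\Pi^1\cup\Pi^2,
\qquad
x_i^j(B)=\frac{B_{s_0^jt^j}/B_{s_0^jt_*}}{B_{s_i^jt^j}/B_{s_i^jt_*}}.
$$

These are the errors and the inputs supplied by $B$. Call a regular matrix *split* if $x^1(B)=x^2(B)$ and if $\delta(B)$ is zero on $\Pi^1$ and equal to a constant $c\neq0$ on $\Pi^2$.

**Theorem 4.4.** *Let $\mathcal B=\mathcal B_{\mathbb F}(N(\mathcal E))$ and let $B$ be regular. All solutions and assignments below are over $\mathbb F$.*

- *(i) Suppose that, for $j=1,2$ and all $\gamma$ near $\mathbf 1$, the system $\mathcal E_\gamma$ has a solution with inputs $x^j(B)$. Then $B\in\mathcal B$.*
- *(ii) Suppose that $B$ is split and lies in the Euclidean closure of $\mathcal B$. Then there are sequences $\gamma_\nu\to\mathbf 1$ and $x_\nu\to x^1(B)$ such that $\mathcal E_{\gamma_\nu}$ has a solution with inputs $x_\nu$.*
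- *(iii) Suppose that $\mathcal E$ has no inputs and admits a sequence of assignments of nonzero values along which every left-hand side tends to $1$. If $B$ is split, then it lies in the Euclidean closure of $\mathcal B$.*

*Proof.* We first show that a regular matrix $B$ lies in $\mathcal B$ if and only if there are $\mu\ne0$ and vectors $p_s,q_t\in\mathbb F^3$ with the original supports such that, for $j=1,2$,

$$
p_s^\top q_t=\mu+\delta_{st}(B)\ \text{ on }\Pi^j,\qquad p_{s_0^j}\ne0,\qquad p_{s_0^j}=x_i^j(B)\,p_{s_i^j}\ \text{ for all } i. \tag{4.3}
$$

Let $u_s,v_t\in\mathbb F^4$ collect the weights of the edges from $s$ to the mediators and from the mediators to $t$. The direct edges make the unmarked entries arbitrary. Hence $B\in\mathcal B$ exactly when such vectors satisfy $u_s^\top v_t=B_{st}$ on all marked pairs.

Write $\alpha$ and $\beta$ for the single coordinates of $u_{s_*}$ and $v_{t_*}$. The pairs of the second kind say that $\alpha\beta\neq0$, $(u_s)_0=B_{st_*}/\beta$ and $(v_t)_0=B_{s_*t}/\alpha$. Write the other three coordinates of $u_s$ and $v_t$ as $B_{st_*}p_s$ and $B_{s_*t}q_t$. With $\mu=-1/(\alpha\beta)$, we get

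$$
u_s^\top v_t=B_{st_*}B_{s_*t}\,(p_s^\top q_t-\mu).
$$

So the pairs of the first kind give the first condition in (4.3). The equations for the pairs of the third kind can be solved for $v_{t^j}$ exactly when the remaining conditions hold. This proves the characterization.

(i) Choose $\mu$ large and put $\rho=\mathbf 1+\delta(B)/\mu$ in each copy. Lemma 4.3 supplies vectors with inner products $\rho$. Multiplying all $q_t$ by $\mu$ gives (4.3).

(ii) Take regular matrices $B_\nu\in\mathcal B$ with $B_\nu\to B$, and numbers $\mu_\nu$ as in (4.3). At least one of $|\mu_\nu|$ and $|\mu_\nu+c|$ is at least $|c|/2$. Pass to a subsequence on which the same alternative always holds. In the first case use copy $j=1$ and put $\kappa_\nu=\mu_\nu$. In the second use copy $j=2$ and put $\kappa_\nu=\mu_\nu+c$. After dividing the vectors $q_t$ of that copy by $\kappa_\nu$, the inner products on $\Pi^j$ are

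$$
\rho_{\nu,st}=1+\frac{\delta_{st}(B_\nu)-\delta_{st}(B)}{\kappa_\nu}\longrightarrow1.
$$

For large $\nu$, Lemma 4.3 applies with $\gamma_\nu=\gamma(\rho_\nu)$ and $x_\nu=x^j(B_\nu)$.

(iii) At $(e,e)$, let $\rho_\nu$ be the left-hand side of equation $e$ under the $\nu$-th assignment. Let it be $1$ at all other pairs. Then $\rho_\nu\to\mathbf 1$, and by (4.2) the assignment solves $\mathcal E_{\gamma(\rho_\nu)}$ for large $\nu$.

Fix $\mu\notin\{0,-c\}$. Change $B$ only on $\Pi^1\cup\Pi^2$ to obtain $B_\nu$ with

$$
\mu+\delta(B_\nu)=\mu\rho_\nu\ \text{ on }\Pi^1,\qquad \mu+\delta(B_\nu)=(\mu+c)\rho_\nu\ \text{ on }\Pi^2.
$$

Lemma 4.3 and a rescaling of the vectors $q_t$ give (4.3) for $B_\nu$. Thus $B_\nu\in\mathcal B$ and $B_\nu\to B$. ∎

## 5 Discussion

Canonicalization removes the parents of latent nodes. We have shown that with four such nodes, deciding whether it changes the closure of the model is as hard as deciding an arbitrary $\forall\exists$ sentence over the reals. Unless $\mathrm P=\mathrm{NP}$, an efficient equivalence criterion must therefore restrict the latent structure or use a coarser notion of equivalence. These are worst-case statements, and they do not say how large the set of covariance matrices separating two models is.

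Several questions remain open. Theorem 3.1 concerns closures; for exact equality of models we prove only hardness for graph isomorphism. Theorem 3.3 gives lower bounds without matching upper bounds. We also do not know whether fewer than four mediators suffice in Theorem 3.1. Finally, our construction uses large edge weights through mediators with small noise variances, and it does not apply to pairs of canonical graphs.

## Appendix

### A Proof of Main Result

*Proof of Theorem 3.1.* Problems (b) and (c) are special cases of (a), since a complete acyclic graph on $\mathcal O$ has model $PD$.

The inclusion $\overline{\mathcal M}(G)\subseteq\overline{\mathcal M}(G')$ says that for all parameters of $G$ and all $\epsilon>0$, there are parameters of $G'$ with $\|\Sigma-\Sigma'\|^2<\epsilon$. Quantify the entries of $(I-\Lambda)^{-1}$ and $(I-\Lambda')^{-1}$ along with the respective parameters, subject to their defining equations. This gives a $\forall\exists$ sentence of polynomial size. The conjunction of the two inclusions is again such a sentence, so all three problems lie in $\forall\exists\mathbb R$.

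For hardness, consider a sentence (2.1) with $k\geq1$. Let $l=k+m$ and $r=k+1$. For $x\in\mathbb R^r$ and $y\in\mathbb R^l$, define

$$
F(x,y)=x_r\Big[q(y_1^2,\dots,y_l^2)^2+\sum_{i=1}^k\big((1+x_i^2)y_i^2-x_i^2\big)^2\Big].
$$

This polynomial is nonzero, has bounded degree and has no constant term. The rest of the proof consists of three claims.

**Claim 1.** *If (2.1) is true, then for every $x\in\mathbb R^r$ there is $y\in(-1,1)^l$ with $F(x,y)<1$. If it is false, then there is $x^*$ with nonzero entries such that $F(x^*,y)>1$ for all $y\in[-1,1]^l$.*

Suppose (2.1) is true. Given $x$, set $y_i^2=x_i^2/(1+x_i^2)$ for $i\le k$. The remaining coordinates can be chosen in $[-1,1]$ so that the bracket vanishes. By continuity, $F<1$ at a nearby point of the open cube.

Suppose (2.1) is false. By compactness, the points of $[0,1]^k$ at which it fails form a relatively open set. This set therefore contains some $\xi\in(0,1)^k$. With $x_i^*=\sqrt{\xi_i/(1-\xi_i)}$ for $i\le k$, the bracket has no zero on $[-1,1]^l$ and hence has a positive minimum there. Choosing $x_r^*$ large proves the claim.

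We now construct a typed system $\mathcal E$. Its inputs are $x_1,\dots,x_r$. Its other initial variables are left variables $y_1,\dots,y_l$ of color 2 and $z_0,\dots,z_l$ of color 1. Copy each $y_i$ and $z_i$ to a right variable $y_i'$ or $z_i'$ of the same color, and compute $f$ from $F$ by Lemma 4.2. Finally, add the equations

$$
z_iz_i'+y_iy_i'=1\quad(i=1,\dots,l),\qquad z_0z_0'+f=1.
$$

After substituting the definitions, $\mathcal E_\gamma$ becomes

$$
P_i^\gamma(y_i,z_i)=1\quad(i=1,\dots,l),\qquad P_0^\gamma(z_0)+F^\gamma(x,y)=1, \tag{A.1}
$$

together with the requirement that no variable vanishes. Since copies are affine, each $P_i^\gamma$ has degree at most two. The degree of $F^\gamma$ is bounded independently of $\gamma$. As $\gamma\to\mathbf 1$, the polynomials $P_i^\gamma$, $P_0^\gamma$ and $F^\gamma$ converge coefficientwise to $y_i^2+z_i^2$, $z_0^2$ and $F$, respectively.

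Let $N=N(\mathcal E)$ and $G=G(N)$. The graph $G$ is constructed in polynomial time and has four mediators.

**Claim 2.** *The set $\mathcal B_{\mathbb R}(N)$ has nonempty interior. If (2.1) is true, then it is dense.*

The set $U_0=\{(x,y):y\in(-1,1)^l,\ F(x,y)<1\}$ is open and contains the origin. Consider all variables of $\mathcal E$ except the $z_i$ and the variables introduced in copying them. Their nominal values are nonzero polynomials in $(x,y)$. Removing their zero sets from $U_0$ leaves an open dense subset $U\subseteq U_0$. The projection $W$ of $U$ to $\mathbb R^r$ is open and nonempty. If (2.1) is true, then $U_0$ projects onto $\mathbb R^r$ by Claim 1, so $W$ is dense.

Fix $(x,y)\in U$. At $\gamma=\mathbf 1$, the equations (A.1) have the simple roots

$$
z_i=-\sqrt{1-y_i^2},\qquad z_0=-\sqrt{1-F(x,y)}.
$$

These roots are negative, so the values $z_i$ and $1-z_i$ that occur in the copies are nonzero. By the implicit function theorem and continuity, $\mathcal E_\gamma$ has a solution with inputs $x$ for all $\gamma$ near $\mathbf 1$.

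By Theorem 4.4(i), every regular $B$ with $x^1(B),x^2(B)\in W$ lies in $\mathcal B_{\mathbb R}(N)$. The regular matrices form an open dense set. The map $B\mapsto(x^1(B),x^2(B))$ from this set to $(\mathbb R\setminus\{0\})^{2r}$ is continuous, open and surjective. Hence the preimage of $W\times W$ is open and nonempty, and it is dense whenever $W$ is.

**Claim 3.** *If (2.1) is false, then $\mathcal B_{\mathbb R}(N)$ is not dense.*

Take $x^*$ from Claim 1. Let $B$ have entries $0$ on $\Pi^1$, entries $1/x_i^*$ at $(s_i^j,t^j)$ for $i\ge1$, and entries $1$ elsewhere. Then $B$ is split with $x^1(B)=x^*$.

Suppose $B$ lies in the closure of $\mathcal B_{\mathbb R}(N)$. Theorem 4.4(ii) gives real solutions of (A.1) along sequences $\gamma_\nu\to\mathbf 1$ and $x_\nu\to x^*$. For large $\nu$ and $i\geq1$, we have

$$
P_i^{\gamma_\nu}(y_i,z_i)\ge\tfrac12(y_i^2+z_i^2)-1\quad\text{on }\mathbb R^2.
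$$

So the coordinates $y_i,z_i$ of these solutions are bounded. Then the values of $F^{\gamma_\nu}$ are bounded, and the last equation bounds $z_0$. A convergent subsequence yields a point with $y_i^2+z_i^2=1$ for all $i\geq1$ and $z_0^2+F(x^*,y)=1$. Thus $y\in[-1,1]^l$ and $F(x^*,y)\le1$, which contradicts Claim 1.

By (F1) and Claims 2 and 3, the graph $G$ is saturated exactly when (2.1) is true. By (F3), it is saturated exactly when it is equivalent to $G_{\mathrm{can}}$. Claim 2 and Lemma 2.3 show that $\mathcal M(G)$ has nonempty interior in either case. Theorem 2.2 completes the proof. ∎

### B Other Proofs

*Proof of Theorem 3.3(a).* We reduce from the NP-complete problem PARTITION (Karp, 1972). Given positive integers $w_1,\dots,w_l$, it asks whether $F(y)=\sum_iw_iy_i$ vanishes at some $y\in\{\pm1\}^l$.

Let $\mathcal E$ have no inputs, left variables $y_i$ of color 2, right copies $y_i'$ of color 2, and the variable $f$ from Lemma 4.2. Add the equations

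$$
y_iy_i'=1\quad(i=1,\dots,l),\qquad 1\cdot1+f=1.
$$

Put $N'=N(\mathcal E)$.

The network $N$ has the same sets $S,T$ and a single mediator. Its parents are $s_*$ and the rows of the second copy. Its children are $t_*$ and the columns of the second copy, which do not include the added column $t^2$. We include every edge $s\to t$ except for the following pairs:

- the pairs in $\Pi^1\cup\Pi^2$;
- the pairs $(s,t_*)$ and $(s_*,t)$ with $s$ and $t$ in the second copy.

A generic path matrix $B$ of $N$ is regular and vanishes on $\Pi^1$. If $u_s$ and $v_t$ are the weights into and out of the mediator, then $\delta(B)=1/(u_{s_*}v_{t_*})$ on all of $\Pi^2$. Hence $B$ is split.

Suppose $F(y^*)=0$ for a sign vector $y^*$. Approximate $y^*$ by points at which no nominal value vanishes, and give every variable its nominal value. All left-hand sides tend to $1$. By Theorem 4.4(iii), every split matrix lies in the closure of $\mathcal B_{\mathbb C}(N')$. Then so does all of $\mathcal B_{\mathbb C}(N)$, and (F2) gives $\mathcal V(G(N))\subseteq\mathcal V(G(N'))$.

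Conversely, suppose this inclusion holds. By (F2) and Theorem 4.4(ii), there are complex solutions of $\mathcal E_{\gamma_\nu}$ with $\gamma_\nu\to\mathbf 1$. Each $y_i$ is a root of a quadratic polynomial that converges to $y_i^2-1$. A subsequence therefore converges to a sign vector $y^*$, and the last equation gives $F(y^*)=0$. ∎

The next proof recovers a graph from coordinate subspaces that are known only up to a change of basis. Correspondences of this kind for matrix spaces are studied by Li et al. (2023).

*Proof of Theorem 3.3(b).* We may assume that $\Gamma$ and $\Gamma'$ have the same number $n\ge2$ of vertices and the same number of edges, since all other instances are trivial.

Give each vertex $v$ of $\Gamma$ a set of $n+1-\deg(v)\ge2$ *private* elements. Let $K$ consist of the edges of $\Gamma$ and all private elements. Let $K_v\subseteq K$ consist of the edges at $v$ and the private elements of $v$. Then $|K_v|=n+1$, and $k=|K|$ is the same for both graphs. Write $C_v\subseteq\mathbb C^k$ for the coordinate subspace indexed by $K_v$. Distinct vertices $v,w$ are adjacent exactly when $C_v\cap C_w\ne0$.

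Put $b=k^2+1$. The network $N_\Gamma$ has $|S|=k$, a first latent layer $K$, and a second latent layer of nodes $(j,v)$, where $1\le j\le b$ and $v$ is a vertex. The set $T$ consists of $b$ blocks of size $n$. The edges are:

- all edges from $S$ to $K$;
- the edges $i\to(j,v)$ for $i\in K_v$;
- all edges from $(j,v)$ to the $j$-th block of $T$.

The path matrices are

$$
(PA_1Q_1,\dots,PA_bQ_b),
$$

where $P$ is any $k\times k$ matrix, each $Q_j$ is any $n\times n$ matrix, and column $v$ of each $A_j$ lies in $C_v$.

Let $G=G(N_\Gamma)$ and $G'=G(N_{\Gamma'})$. If $\Gamma\cong\Gamma'$, these graphs differ only in the names of latent nodes, so their models are equal. Now suppose that $\mathcal V(G)=\mathcal V(G')$.

Let $\mathcal A$ be the irreducible variety of $k\times n$ matrices whose column $a_v$ has support exactly $K_v$. These matrices have rank $n$ because of the private rows. Let $\mathcal T$ be the closure, in the Grassmannian, of the set of their column spaces. We use primes for the corresponding objects of $\Gamma'$.

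**Claim 1.** *The variety $\mathcal T$ has dimension $n^2$. If $A\in\mathcal A$ and $U=\operatorname{col}A$ is a smooth point of $\mathcal T$, then $U$ and the tangent space at $U$ determine the set of lines $\{\mathbb Ca_v\}$, in a way that commutes with linear changes of coordinates.*

Put $\overline C_v=(C_v+U)/U$. The differential of $A\mapsto\operatorname{col}A$ has image

$$
\mathcal D=\{\psi\in\operatorname{Hom}(U,\mathbb C^k/U):\psi(a_v)\in\overline C_v\text{ for all }v\}.
$$

The private rows show that $C_v\cap U=\mathbb Ca_v$, so $\dim\overline C_v=n$. Thus the differential has constant rank $n^2$. It follows that $\dim\mathcal T=n^2$ and that $\mathcal D$ is the tangent space whenever $U$ is smooth.

For $w\ne v$, the projection of $C_w+U$ to the private coordinates of $v$ has dimension one, whereas that of $C_v$ has dimension at least two. So the spaces $\overline C_v$ are pairwise distinct. For a nonzero $\alpha\in U^*$, we have

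$$
\{z\in\mathbb C^k/U:\alpha\otimes z\in\mathcal D\}=\bigcap_{v:\,\alpha(a_v)\neq0}\overline C_v.
$$

This space has dimension $n$ exactly when $\alpha$ is a multiple of an element of the basis dual to $(a_v)$. This determines the dual basis up to order and scaling, and hence the lines $\mathbb Ca_v$.

**Claim 2.** *There is $g\in GL_k(\mathbb C)$ with $g\mathcal T=\mathcal T'$.*

By (F2), the path matrices of the two networks have the same closure. The path matrices of $N_{\Gamma'}$ with invertible $P',Q_j'$ and with $A_j'\in\mathcal A'$ form a dense constructible subset of this closure. They therefore contain a nonempty Zariski open subset of it.

Pull this open set back to the parameters of $N_\Gamma$, and fix suitable invertible $P,Q_j$. Then all $(A_1,\dots,A_b)$ in a nonempty open subset of $\mathcal A^b$ satisfy equations $PA_jQ_j=P'A_j'Q_j'$ for some such $P',A_j',Q_j'$. Taking $g=(P')^{-1}P$ shows that

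$$
Z=\{(g,A_1,\dots,A_b)\in GL_k\times\mathcal A^b: g\operatorname{col}A_j\in\mathcal T'\text{ for all }j\}
$$

projects dominantly to $\mathcal A^b$. Hence $\dim Z\ge b\dim\mathcal A$.

The fiber of $Z$ over $g$ is the $b$-th power of the closed set $\{A\in\mathcal A:g\operatorname{col}A\in\mathcal T'\}$. If this set were proper for every $g$, then

$$
\dim Z\le k^2+b(\dim\mathcal A-1)<b\dim\mathcal A,
$$

a contradiction. So $g\mathcal T\subseteq\mathcal T'$ for some $g$. Both varieties are irreducible of dimension $n^2$, which proves the claim.

For generic $A\in\mathcal A$, the space $U=\operatorname{col}A$ is a smooth point of $\mathcal T$, and $gU=\operatorname{col}A'$ for some $A'\in\mathcal A'$. By Claim 1, there is a bijection $\pi$ between the two vertex sets with $ga_v\in C'_{\pi(v)}$ for all $v$. For each of the finitely many bijections, this is a closed condition on $A$. Since $\mathcal A$ is irreducible, one bijection works for all $A$. Therefore $gC_v\subseteq C'_{\pi(v)}$, with equality because both spaces have dimension $n+1$. As $g$ preserves intersections, $\pi$ is an isomorphism from $\Gamma$ to $\Gamma'$. ∎

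## References

Ali, R. A., Richardson, T. S., and Spirtes, P. (2009). Markov equivalence for ancestral graphs. *Annals of Statistics*, 37.

Asiaee, A., Pal, S., O'Quinn, J., and Long, J. P. (2026). Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959.

Bernstein, D. I., Blekherman, G., and Sinn, R. (2020). Typical and generic ranks in matrix completion. *Linear Algebra and its Applications*, 585.

Bläser, M., Ikenmeyer, C., Jindal, G., and Lysikov, V. (2018). Generalized matrix completion and algebraic natural proofs. In *STOC*.

Bürgisser, P. and Cucker, F. (2009). Exotic quantifiers, complexity classes, and complete problems. *Foundations of Computational Mathematics*, 9.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *UAI*.

Dörfler, J., van der Zander, B., Bläser, M., and Liśkiewicz, M. (2024). On the complexity of identification in linear structural causal models. In *NeurIPS*.

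Ghassami, A., Yang, A., Kiyavash, N., and Zhang, K. (2020). Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. In *ICML*.

Hoyer, P. O., Shimizu, S., Kerminen, A. J., and Palviainen, M. (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning*, 49.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum.

Li, Y., Qiao, Y., Wigderson, A., Wigderson, Y., and Zhang, C. (2023). Connections between graphs and matrix spaces. *Israel Journal of Mathematics*, 256.

Mnëv, N. E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*. Springer.

Ng, I., Dong, X., Dai, H., Huang, B., Spirtes, P., and Zhang, K. (2024). Score-based causal discovery of latent variable causal models. In *ICML*. arXiv:2605.20396.

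Peeters, R. (1996). Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica*, 16.

Schaefer, M. and Štefankovič, D. (2024). Beyond the existential theory of the reals. *Theory of Computing Systems*, 68.

Sturma, N. and Drton, M. (2025). Trek-based parameter identification for linear causal models with arbitrarily structured latent variables. arXiv:2507.18170.

Sullivant, S., Talaska, K., and Draisma, J. (2010). Trek separation for Gaussian graphical models. *Annals of Statistics*, 38.

van Ommen, T. (2024). Efficiently deciding algebraic equivalence of bow-free acyclic path diagrams. In *UAI*.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. In *UAI*.
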